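# Berry–Esseen bounds for adaptive importance sampling of piecewise deterministic Markov processes, uniformly in the rarity of failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The failure probability of a piecewise deterministic Markov process (PDMP) can be estimated by cross-entropy adaptive importance sampling with recycling of all past trajectories. Chennetier, Chraibi, Dutfoy and Garnier proved a central limit theorem for this estimator, for a fixed system with a unique cross-entropy minimizer. For the same algorithm we prove a Berry–Esseen bound of the optimal order $C/\sqrt N$ for the studentized estimator, even when the sampling distribution is updated after every trajectory. For their broken components and minimal path set families on a box of parameters, neither uniqueness nor nondegeneracy of the minimizer is needed. Once these families are multiplied by a factor built from the minimal cut sets, $C$ stays bounded however small and unbalanced the failure rates are. We also obtain an Edgeworth expansion. It contains an explicit term due to learning and yields an upper confidence bound with coverage error $o(N^{-1/2})$.

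## 1. Introduction

A reliability study usually ends with a confidence bound for a very small probability $P$, computed from a limited number $N$ of costly simulations. For hybrid systems modeled by PDMPs [5], Chennetier, Chraibi, Dutfoy and Garnier [3] proposed an adaptive importance sampling (AIS) method. It approximates the committor function by an importance function (IF) derived from the fault tree, and tunes it by cross-entropy (CE) minimization. Their Theorem 3.3, which rests on the work of Delyon and Portier [6], gives convergence of the parameter and asymptotic normality of the estimator. It does not say how large $N$ must be for the confidence interval to be trusted, or whether this size grows as $P\to0$.

The estimation error is a martingale, but general martingale bounds do not settle these questions. Its normalized conditional variance typically fluctuates at order $N^{-1/2}$. The bounds of Heyde and Brown [9] and Haeusler [8], and their self-normalized version [7], then give nothing better than $N^{-1/4}$. Their variance term is optimal in general [12], and a logarithmic loss can occur even when the total conditional variance is constant [2]. Mykland [13] obtained martingale expansions for smooth test functions, which do not include the indicators needed for coverage probabilities. Park and Yoshida [14] obtained expansions for batched bandits.

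Normal approximation uniformly in the rarity was studied by Tuffin [16] for independent samples from a fixed distribution. Approximations of the zero-variance distribution with bounded relative error are built in [10, 11]. For a learned distribution, Tuffin and Ridder [17] study a probabilistic form of bounded relative error. These works do not treat the law of an estimator that reuses its own training sample.

**Contribution.** We leave the algorithm of [3] unchanged and prove three results.

1. A Berry–Esseen bound for the studentized estimator (Theorem 3.2), of order $N^{-1/2}$ in the cases of Proposition 2.2(a) and (b). Batch sizes may depend on the data. The lower bound on the jump intensity and both bounds on the kernel density assumed in [3] are removed.
2. The same bound with a constant independent of $P$, over a class of repairable systems with state-dependent rates (Theorem 3.3). This needs a correction of the IFs of [3], without which it is false.
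3. An Edgeworth expansion (Theorem 3.4). The equivalence between AIS and sampling from the limiting distribution, established in [6], can fail at order $N^{-1/2}$, and we compute the discrepancy.

**Structure.** The rest of this section fixes the model. Section 2 presents the families of IFs and the growth condition they satisfy. Section 3 states the main results. Section 4 draws practical consequences, section 5 gives two examples, and section 6 concludes. The main proofs are in the appendix.

### 1.1. The piecewise deterministic model

A trajectory $\mathcal Z=(Z_t)_{0\le t\le t_{\max}}$ starts from a fixed state of a space $E$ and follows a deterministic flow between jumps. It jumps spontaneously with intensity $\lambda_0(Z_t)$, and it is forced to jump at the boundary of $E$. A jump from $z^-$ lands at $z^+\sim\mathcal K_0(z^-,\cdot)$. We write $\pi_0$ for the law of $\mathcal Z$, $n_{\mathcal Z}$ for its number of jumps, $\mathcal D$ for the set of faulty trajectories, and $P=\pi_0(\mathcal D)$. Let $(U_\theta)_{\theta\in\Theta}$ be a family of positive functions on $E$. The following is assumed throughout.

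**Hypothesis 1.1.**

1. The intensity $\lambda_0$ is bounded above, and $0<P<1$.
2. After a boundary jump, the flow needs a time at least $t_\varepsilon>0$ to return to the boundary.
3. The set $\Theta\subset\mathbb R^{d_\theta}$ is compact and $\theta\mapsto\log U_\theta(z)$ is smooth on $\mathbb R^{d_\theta}$. This map and each of its derivatives are bounded on bounded sets, uniformly in $z$.

### 1.2. Importance distributions

Set $U_\theta^-(z)=\int U_\theta(z')\mathcal K_0(z,dz')$. As in [3, 4], $q_\theta$ is the law of the PDMP with the same flow and with
$$\lambda_\theta=\lambda_0\frac{U_\theta^-}{U_\theta},\qquad \mathcal K_\theta(z,dz')=\frac{U_\theta(z')}{U_\theta^-(z)}\mathcal K_0(z,dz').$$
By the density formula [3, (1.5)], $q_\theta$ and $\pi_0$ are equivalent and
$$\log\frac{\pi_0}{q_\theta}(\mathcal Z)=\sum_{\text{spontaneous}}\log\frac{U_\theta(z^-)}{U_\theta(z^+)}+\sum_{\text{boundary}}\log\frac{U^-_\theta(z^-)}{U_\theta(z^+)}+\int_0^{t_{\max}}(\lambda_\theta-\lambda_0)(Z_t)\,dt.\tag{1.1}$$
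Let $\mathbb E_{\rm opt}$ be the expectation under $q_{\rm opt}=\pi_0(\cdot\mid\mathcal D)$, and define
$$w_\theta=\frac{\mathbf 1_{\mathcal D}\,\pi_0}{P\,q_\theta},\qquad \ell_\theta=\log w_\theta\ \text{ on }\mathcal D,\qquad r(\theta)=\mathbb E_{\rm opt}\ell_\theta,\qquad v(\theta)=\mathbb E_{\rm opt}w_\theta-1.$$
We have $\mathbb E_{q_\theta}[w_\theta f]=\mathbb E_{\rm opt}f$. Thus $v(\theta)$ is the variance of $w_\theta$ under $q_\theta$, while $r(\theta)=\mathrm{KL}(q_{\rm opt}\|q_\theta)$ is the CE objective. Functions defined only on $\mathcal D$ are extended by zero.

## 2. Parametric families of importance functions

### 2.1. A growth condition

The broken components family (BC-IF) and the minimal path set family (MPS-IF) of [3] have the form
$$U_\theta(z)=\exp\big[(\theta_1+\dots+\theta_{\beta(z)})^2\big],$$
where $\beta(z)$ counts the broken components or the damaged minimal path sets. The minimal cut set family (MCS-IF) is $\exp[(\sum_i\theta_i\beta_{(i)}(z))^2]$, where the $\beta_{(i)}(z)$ are the ordered proportions of broken components in the minimal cut sets. All three satisfy the smoothness requirement of Hypothesis 1.1.

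Our bounds depend on the system and the family only through the constants $\alpha\ge2$ and $M\ge1$ below.

**Hypothesis 2.1.** There exist $\theta^*\in\Theta$, a function $F\ge1$ on $\mathcal D$, and maps $h$ on $\Theta$ and $\Psi$ on $\mathcal D$ with values in a separable Hilbert space, such that:

1. $q_{\rm opt}$-almost surely, for all $\theta\in\Theta$, $\ w_\theta\le F$ and $\ell_\theta-\ell_{\theta^*}=\langle h(\theta),\Psi\rangle$;
2. $\mathbb E_{\rm opt}[F^7(1+\|\Psi\|^2)]\le M$ and $v(\theta^*)\ge1/M$;
3. $\|h(\theta)\|^\alpha\le M\,(r(\theta)-r(\theta^*))$ for all $\theta\in\Theta$.

**Proposition 2.2.** *Hypothesis 2.1 holds in each of the following cases.*

*(a) With $\alpha=2$, if $\log U_\theta=f_0+\langle u(\theta),f\rangle$, where $f_0:E\to\mathbb R$ and $f:E\to\mathbb R^k$ are bounded and $u(\Theta)$ is compact and convex. This covers the BC-IF and the MPS-IF on any box $\prod_i[0,\bar\theta_i]$ or $\prod_i[-\bar\theta_i,\bar\theta_i]$.*

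*(b) With $\alpha=2$, if $r$ has a unique minimizer $\theta^*$ on $\Theta$, this point is interior, and $H=\nabla^2r(\theta^*)$ is positive definite.*

*(c) With some $\alpha\ge2$, for each of the three families, if $\Theta$ is semialgebraic and $r$ has a unique minimizer on $\Theta$. This includes the dimension reduction of [3].*

In case (a) the minimizers may form a continuum and may lie on the boundary of $\Theta$.

### 2.2. A family for highly reliable systems

Take $t_{\max}=1$ and consider a coherent system with $d$ components. Its mode $m\subset\{1,\dots,d\}$ is the set of broken components, and is initially empty. All other information is stored in the position. Let $\mathbb M_D$ be the set of modes that contain a minimal cut set. Trajectories are frozen when the system fails, which does not change $P$.

**Definition 2.3.** For $R>1$, the system belongs to $\mathcal S(d,R)$ if there are $p_i\in(0,1]$, $\rho_i\in[0,1]$ and $t_0\in[1/R,1)$ such that:

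1. Boundary jumps preserve the mode, and each spontaneous jump breaks or repairs one component.
2. Until the system fails, component $i$ breaks at a rate in $[p_i/R,Rp_i]$ and is repaired at a rate in $[\rho_i/R,R\rho_i]$. These rates may depend on the whole state.
3. The system cannot fail before $t_0$ or in a mode outside $\mathbb M_D$. It does fail if its mode is constant on $[t_0,1]$ and belongs to $\mathbb M_D$.

The last condition describes a grace period. There is no lower bound on the $p_i$ and no relation between them. The series and parallel test cases of [3] belong to $\mathcal S(5,30)$, and remain there when their failure rates are decreased.

For such a system we use
$$U_\theta(m)=U_{\rm cut}(m)\,e^{\theta(m)},\qquad U_{\rm cut}(m)=\sum_{J\text{ minimal cut set}}\ \prod_{i\in J\setminus m}p_i,\tag{2.1}$$
where $\Theta$ is any compact convex set of functions $\theta$ of the mode with $|\theta|\le R$. It may have low dimension. For instance, it may consist of the logarithms of the MPS-IF over a box. The factor $U_{\rm cut}$ is the classical rare event approximation of fault tree analysis, and its use here follows the idea of [10, 11].

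**Proposition 2.4.** *For every system in $\mathcal S(d,R)$ and every family (2.1), Hypothesis 2.1 holds with $\alpha=2$ and with $M$ depending only on $d$ and $R$.*

## 3. Algorithm and accuracy of the normal approximation

### 3.1. Estimation procedure

We number the trajectories individually, and let $\mathcal F_j$ be the information available after the $j$-th. Given $\mathcal F_{j-1}$, the trajectory $\mathcal Z_j$ has law $q_{\theta^{(j)}}$, and we set $W_j=w_{\theta^{(j)}}(\mathcal Z_j)$. The parameter is computed from the first $\tau_j\le j-1$ trajectories:
$$\theta^{(j)}\in\operatorname*{arg\,min}_{\theta\in\Theta}\ \sum_{i\le\tau_j}W_i\,\ell_\theta(\mathcal Z_i).\tag{3.1}$$
Both $\tau_j$ and $\theta^{(j)}$ are $\mathcal F_{j-1}$-measurable, and ties are broken arbitrarily. Neither the minimizers nor the products $PW_j$ involve the unknown $P$, and (3.1) is exactly the update of [3]. The estimators are
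$$\widehat P_N=\frac1N\sum_{j\le N}PW_j,\qquad\widehat\sigma_N^2=\frac1N\sum_{j\le N}(PW_j)^2-\widehat P_N^2 .$$
We study $T_N=\sqrt N(\widehat P_N-P)/\widehat\sigma_N$, with $T_N=0$ if $\widehat\sigma_N=0$.

**Hypothesis 3.1.** There is a nondecreasing sequence of integers $1\le k_j\le j$ such that $\mathbb P(1+\tau_j<k_j)\le Mk_j^{-2}$.

We call the allocation *regular* if moreover $k_j\ge j/M$. Any deterministic batch sizes satisfy the hypothesis with $k_j=1+\tau_j$. Constant batch sizes are regular, and so is the data-dependent rule recommended in [3] (see section 4). Set
$$\varepsilon_j=k_j^{-1/(2\alpha-2)},\qquad\bar\varepsilon_N=\frac1N\sum_{j\le N}\varepsilon_j .$$

### 3.2. Berry–Esseen bounds

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 3.2.** *Under Hypotheses 2.1 and 3.1, there is $C=C(\alpha,M)$ such that for all $j,N\ge1$,*
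$$\mathbb E\big[r(\theta^{(j)})-r(\theta^*)\big]\le C\varepsilon_j^\alpha,\qquad \sup_{x\in\mathbb R}|\mathbb P(T_N\le x)-\Phi(x)|\le C\bar\varepsilon_N .$$
*If $\alpha=2$ and the allocation is regular, these bounds are of order $1/j$ and $N^{-1/2}$. If $\tau_j\to\infty$ almost surely, then $r(\theta^{(j)})\to r(\theta^*)$ almost surely.*

When the minimizer is unique, the last assertion gives $\theta^{(j)}\to\theta^*$ by compactness. When $\bar\varepsilon_N\to0$, estimate (A.3) gives $\widehat\sigma_N^2\to P^2v(\theta^*)$ in probability, so the central limit theorem of [3] follows as well.

The variables $W_j-1$ are martingale differences with variances at most $M$. Theorem 3.2 and Proposition 2.4 therefore give the following.

**Theorem 3.3.** *Use a family (2.1) and a regular allocation. There is $C$, depending only on $d$, $R$ and the regularity constant, such that for every system in $\mathcal S(d,R)$, every initial parameter and every $N\ge1$,*
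$$\mathbb E\Big[\big(\widehat P_N/P-1\big)^2\Big]\le\frac CN,\qquad\sup_{x\in\mathbb R}|\mathbb P(T_N\le x)-\Phi(x)|\le\frac C{\sqrt N}.$$

The budget needed for a given relative precision and a given coverage error, learning included, is thus bounded as $P\to0$.

### 3.3. Edgeworth expansion

In case (b) of Proposition 2.2, define
$$\sigma^2=v(\theta^*),\qquad\kappa=\frac{\mathbb E_{q_{\theta^*}}(w_{\theta^*}-1)^3}{\sigma^3},\qquad\gamma=\frac{\nabla v(\theta^*)^{\top}H^{-1}\nabla v(\theta^*)}{\sigma^3}\ge0 .$$

**Theorem 3.4.** *In case (b), suppose that $w_{\theta^*}$ is nonlattice under $q_{\theta^*}$. Suppose that the allocation is regular and that $\tau_j/t_j\to1$ in probability for some deterministic sequence $(t_j)$. Then, uniformly for $x$ in compact sets,*
$$\mathbb P(T_N\le x)=\Phi(x)+\frac{\varphi(x)}{\sqrt N}\Big(\frac{\kappa(2x^2+1)}6-\frac\gamma2\Big)+o(N^{-1/2}).\tag{3.2}$$

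The term in $\kappa$ is the usual one for independent samples from $q_{\theta^*}$. The term in $\gamma$ is caused by learning, and it is the same for all the allocations considered. It vanishes exactly when the CE minimizer is a critical point of the variance. The rate $N^{-1/2}$ is exact unless $\kappa=\gamma=0$.

## 4. Implementation guidelines

**Sample size policy.** Take $\alpha=2$ and deterministic batch sizes $n_1,\dots,n_L$, with partial sums $N_l$ and $N=N_L$. Then
$$\bar\varepsilon_N=\frac1N\sum_{l\le L}\frac{n_l}{\sqrt{1+N_{l-1}}}.$$
For any fixed sequence of positive batch sizes this tends to zero as $L\to\infty$. It also tends to zero if $N_{L-1}\to\infty$ and $N_{L-1}/N\to0$. It is $O(N^{-1/2})$ when the ratios $N_l/(1+N_{l-1})$ are bounded, so $O(\log N)$ optimizations suffice.

The rule recommended in [3] updates the parameter after every $n_{\rm CE}$ faulty trajectories. Each trajectory is faulty with conditional probability at least $1/M$, since $q_\theta(\mathcal D)=\mathbb E_{\rm opt}[1/w_\theta]\ge1/M$. Hence $\mathbb P(j-1-\tau_j\ge k)$ is at most the probability that a binomial variable with parameters $(k,1/M)$ is smaller than $n_{\rm CE}$. This is exponentially small in $k$. The rule is therefore regular, with a constant depending only on $M$ and $n_{\rm CE}$, and $\tau_j/j\to1$ in probability.

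**Confidence bounds.** Assume the conditions of Theorem 3.4. The correction in (3.2) is even in $x$, so the two-sided interval of [3] has coverage error $o(N^{-1/2})$. The one-sided bound has to be corrected to reach this accuracy.

Let $\widehat W_j=PW_j/\widehat P_N$. Estimate $\sigma^2$, $\kappa\sigma^3$, $\nabla v(\theta^*)$ and $H$ by the averages over $j\le N$ of
$$(\widehat W_j-1)^2,\qquad(\widehat W_j-1)^3,\qquad\widehat W_j^2\,\nabla\ell_{\theta^{(j)}}(\mathcal Z_j),\qquad\widehat W_j\,\nabla^2\ell_{\theta^{(j)}}(\mathcal Z_j).$$
Let $\widehat\kappa$ and $\widehat\gamma$ be the resulting estimates, set to zero when undefined. They require no new simulation.

**Corollary 4.1.** *For every fixed $z$,*
$$\mathbb P\Big(P\le\widehat P_N+\frac{\widehat\sigma_N}{\sqrt N}\,z+\frac{\widehat\sigma_N}{N}\Big(\frac{\widehat\kappa(2z^2+1)}6-\frac{\widehat\gamma}2\Big)\Big)=\Phi(z)+o(N^{-1/2}).$$

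*Proof.* The estimates are functions, continuous at the limit point, of the averages of $W_j$, $W_j^2$, $W_j^3$, $W_j^2\nabla\ell_{\theta^{(j)}}(\mathcal Z_j)$ and $W_j\nabla^2\ell_{\theta^{(j)}}(\mathcal Z_j)$. By A.1, these variables have bounded conditional variances, and conditional means that are Lipschitz in $\theta^{(j)}$. By A.1 and (A.1), $\mathbb E|\theta^{(j)}-\theta^*|^2=O(1/j)$. Each average therefore has mean square error $O(1/N)$. For fixed $\eta>0$, the estimated correction is within $\eta$ of its limit outside an event of probability $O(1/N)$. Apply (3.2) at the two resulting deterministic thresholds and let $\eta\to0$. ∎

## 5. Examples

### 5.1. A single component

Take one nonrepairable component with rate $\lambda$ and breaking time $t$, and let $\mathcal D=\{t\le1\}$. Let $U_\theta=e^\theta$ when it is broken and $U_\theta=1$ otherwise. With $\nu=\lambda e^\theta$,
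$$w_\theta=P^{-1}e^{-\theta+(\nu-\lambda)t}\ \text{ on }\mathcal D,\qquad r'(\theta)=\nu\,\mathbb E_{\rm opt}t-1.$$
The minimizer is given by $\nu^*=1/\mathbb E_{\rm opt}t>\lambda$, and $H=1$. Take for $\Theta$ an interval containing $\theta^*$ in its interior. The weight $w_{\theta^*}$ is strictly increasing in $t$ on $\mathcal D$. It is therefore nonlattice, and $v'(\theta^*)=\mathrm{Cov}_{\rm opt}(w_{\theta^*},\nu^*t)>0$. Thus $\gamma>0$, and the order $N^{-1/2}$ in Theorem 3.2 cannot be improved.

### 5.2. An unbalanced parallel system

Take three nonrepairable components in parallel, with rates $p^2,p^2,p$. The system fails once all three have been broken for a time $1/2$. It belongs to $\mathcal S(3,2)$ for all $p\in(0,1]$.

Each of the three families of [3] depends here only on the number of broken components. Whatever $\theta$ is, a trajectory therefore begins with the failure of component 1 or 2 with probability at most $2p$. Let $A$ be the set of trajectories where component 3 breaks first. Under $q_{\rm opt}$ the breaking times become independent and uniform on $[0,1/2]$ as $p\to0$, so $q_{\rm opt}(A)\to1/3$. By Markov's inequality,
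$$\mathbb P(T_N>0)\le2pN+\mathbb P\Big(\frac1N\sum_{j\le N}W_j\mathbf 1_A(\mathcal Z_j)>1\Big)\le2pN+q_{\rm opt}(A).$$
For every $N$, the distance in Theorem 3.3 thus has lower limit at least $1/6$ as $p\to0$. This holds for any parameter set and any update rule, even if they depend on $p$. Theorem 3.3 is therefore false for the uncorrected families.

## 6. Conclusion

We have quantified the accuracy of the confidence intervals of [3] in three ways.

1. Under quadratic growth, which is automatic for the BC-IF and the MPS-IF on a box, recycling preserves the Berry–Esseen rate of independent sampling.
2. With the factor $U_{\rm cut}$, this rate is uniform in the failure rates.
3. At order $N^{-1/2}$, learning shifts the studentized estimator by an amount that can be estimated and removed.

The constant in Theorem 3.3 is not optimized, and our proof gives one that grows quickly with $d$ and $R$. We assume that (3.1) is solved exactly. In Proposition 2.2(a) and for (2.1), this is a convex problem in the variables $u$ and $\theta$ respectively. Nonconvex families with several distinct optimal distributions are not covered.

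## References

[1] M. Bloznelis and H. Putter, Second-order and bootstrap approximation to Student's t-statistic, *Theory Probab. Appl.* 47 (2003), 300–307.

[2] E. Bolthausen, Exact convergence rates in some martingale central limit theorems, *Ann. Probab.* 10 (1982), 672–688.

[3] G. Chennetier, H. Chraibi, A. Dutfoy and J. Garnier, Adaptive importance sampling based on fault tree analysis for piecewise deterministic Markov process, *SIAM/ASA J. Uncertain. Quantif.* 12 (2024); arXiv:2210.16185.

[4] H. Chraibi, A. Dutfoy, T. Galtier and J. Garnier, On the optimal importance process for piecewise deterministic Markov process, *ESAIM Probab. Stat.* 23 (2019).

[5] M. H. A. Davis, Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models, *J. Roy. Statist. Soc. B* 46 (1984).

[6] B. Delyon and F. Portier, Asymptotic optimality of adaptive importance sampling, *NeurIPS* (2018); arXiv:1806.00989.

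[7] X. Fan and Q.-M. Shao, Berry–Esseen bounds for self-normalized martingales, *Commun. Math. Stat.* 6 (2018).

[8] E. Haeusler, On the rate of convergence in the central limit theorem for martingales with discrete and continuous time, *Ann. Probab.* 16 (1988), 275–299.

[9] C. C. Heyde and B. M. Brown, On the departure from normality of a certain class of martingales, *Ann. Math. Statist.* 41 (1970), 2161–2165.

[10] P. L'Ecuyer, G. Rubino, S. Saggadi and B. Tuffin, Approximate zero-variance importance sampling for static network reliability estimation, *IEEE Trans. Reliab.* 60 (2011).

[11] P. L'Ecuyer and B. Tuffin, Approximating zero-variance importance sampling in a reliability setting, *Ann. Oper. Res.* 189 (2011).

[12] J.-C. Mourrat, On the rate of convergence in the martingale central limit theorem, *Bernoulli* 19 (2013), 633–645.

[13] P. A. Mykland, Asymptotic expansions for martingales, *Ann. Probab.* 21 (1993), 800–818.

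[14] Y. Park and N. Yoshida, Asymptotic expansion for batched bandits, arXiv:2304.04170.

[15] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988).

[16] B. Tuffin, Bounded normal approximation in simulations of highly reliable Markovian systems, *J. Appl. Probab.* 36 (1999).

[17] B. Tuffin and A. Ridder, Probabilistic bounded relative error for rare event simulation learning techniques, *Proc. Winter Simulation Conference* (2012).

## Appendix A. Proofs

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Each subsection says what $C$ may depend on.

### A.1. Proof of Proposition 2.2

Constants may depend on the system and the family.

**Integrability.** As observed in [3], under $\pi_0$ the number $n^{\rm sp}$ of spontaneous jumps is dominated by a Poisson variable, and $n_{\mathcal Z}\le2n^{\rm sp}+1+t_{\max}/t_\varepsilon$. Hence $n_{\mathcal Z}$ has all exponential moments under $\pi_0$ and $q_{\rm opt}$. By (1.1), $\ell_\theta$ and each of its derivatives are $O(1+n_{\mathcal Z})$ on bounded sets of parameters. We take $F=\exp(C(1+n_{\mathcal Z}))$. Also $v(\theta)\ge q_\theta(\mathcal D^c)>0$.

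Let $O$ be an open ball containing $\Theta$. For an integer $l>d_\theta/2+1$, the Sobolev space $W^{l,2}(O)$ embeds in $C^1(\overline O)$. Let $\Psi(\mathcal Z)$ be the function $\theta\mapsto\ell_\theta(\mathcal Z)$, and let $h(\theta)$ represent the functional $g\mapsto g(\theta)-g(\theta^*)$. Then $F$ and $\|\Psi\|$ have all moments. Moreover $\|h(\theta)\|\asymp|\theta-\theta^*|$, where the lower bound comes from linear $g$. Only the growth condition remains to be checked.

**Case (b).** Use Taylor's formula near $\theta^*$ and compactness elsewhere.

**Case (c).** The function $\log U_\theta(z)$ is a quadratic polynomial in $\theta$ with bounded coefficients. On a complex neighborhood of $\overline O$, $U_\theta$ and $U_\theta^-$ are therefore bounded, with real parts bounded below by a positive constant. There $\ell_\theta$ is holomorphic and $O(1+n_{\mathcal Z})$, so $r$ is real analytic.

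The Łojasiewicz inequality [15, Theorem 6.4] states that continuous subanalytic functions $g_1,g_2$ on a compact subanalytic set, with $g_1^{-1}(0)\subset g_2^{-1}(0)$, satisfy $|g_2|^\alpha\lesssim|g_1|$ for some $\alpha$. Apply it on $\Theta$ to $g_1=r-r(\theta^*)$ and $g_2=|\theta-\theta^*|$, increasing $\alpha$ if necessary.

**Case (a).** Use $u\in\mathbb R^k$ as the parameter. By (1.1), the second derivative of $\ell_u$ in a direction $\nu$ is comparable, uniformly for bounded $u$, to
$$\Lambda_\nu=\int_0^{t_{\max}}\lambda_0(Z_t)\int\langle\nu,f(z)-f(Z_t)\rangle^2\,\mathcal K_0(Z_t,dz)\,dt+\sum_{\text{boundary}}\mathrm{Var}_{\mathcal K_0(z^-,\cdot)}\langle\nu,f\rangle .$$
Let $\mathcal N$ be the kernel of the quadratic form $\nu\mapsto\mathbb E_{\rm opt}\Lambda_\nu$. We claim that for $\nu\in\mathcal N$, $q_{\rm opt}$-almost surely, $\ell_u$ is constant in the direction $\nu$. We check each term of (1.1) on the event $\{\Lambda_\nu=0\}$.

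The claim is clear for the integral. At a boundary jump, $\langle\nu,f\rangle$ is constant almost everywhere for $\mathcal K_0(z^-,\cdot)$, and almost surely takes this value at $z^+$. It therefore cancels in $U_u^-(z^-)/U_u(z^+)$.

For the remaining sum, let $n_t$ count the spontaneous jumps with $\langle\nu,f(z^+)-f(z^-)\rangle\ne0$. Its compensator $A_t$ under $\pi_0$ is continuous and vanishes on $\{\Lambda_\nu=0\}$. Since
$$\mathbb E_{\pi_0}\int\mathbf 1_{A_t=0}\,dn_t=\mathbb E_{\pi_0}\int\mathbf 1_{A_t=0}\,dA_t=0,$$
almost surely no such jump occurs on that event. This proves the claim.

Apply the claim to a basis of $\mathcal N$. Almost surely $\ell_u=\ell_{u^\perp}$ for all $u$, where $u^\perp$ is the projection on $\mathcal N^\perp$. Let $u^*=u(\theta^*)$ minimize $r$ on the convex set $u(\Theta)$. On this set $\langle\nabla r(u^*),u-u^*\rangle\ge0$, and hence
$$r(u)-r(u^*)\gtrsim|(u-u^*)^\perp|^2.$$
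The Sobolev construction in the variable $u^\perp$ now gives Hypothesis 2.1 with $\alpha=2$.

For the BC-IF and the MPS-IF, take $f_0=0$, $f_i=\mathbf 1_{\beta=i}$ and $u_i=(\theta_1+\dots+\theta_i)^2$ for $i\ge1$, and set $u_0=0$. The image of $\prod_i[0,\bar\theta_i]$ is described by
$$u_{i-1}\le u_i\le(\sqrt{u_{i-1}}+\bar\theta_i)^2.$$
The image of $\prod_i[-\bar\theta_i,\bar\theta_i]$ is described by $0\le u_i\le(\sqrt{u_{i-1}}+\bar\theta_i)^2$ and $u_{i-1}\le(\sqrt{u_i}+\bar\theta_i)^2$. Both sets are convex because $s\mapsto(\sqrt s+\bar\theta_i)^2$ is concave. ∎

### A.2. Proof of Proposition 2.4

Constants depend only on $d$ and $R$. Let $q_{\rm cut}$ be the distribution associated with $U_{\rm cut}$.

**Rates.** An edge $e=(m,m')$ is the failure or the repair of a component $i$. In the first case set $c_e=p_iU_{\rm cut}(m')/U_{\rm cut}(m)$, and in the second replace $p_i$ by $\rho_i$. Until the system fails, the rate of $e$ in mode $m$ is comparable to $c_e$ under $q_{\rm cut}$ and under every $q_\theta$. For $i\notin m$, termwise comparison gives
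$$p_iU_{\rm cut}(m\cup\{i\})\le U_{\rm cut}(m)\le U_{\rm cut}(m\cup\{i\}).$$
Hence $c_e\le1$, and all total jump rates are $\lesssim1$.

If $m\notin\mathbb M_D$, every minimal cut set has an element outside $m$, so $\sum_{i\notin m}p_iU_{\rm cut}(m\cup\{i\})\ge U_{\rm cut}(m)$. From any mode one can therefore reach $\mathbb M_D$ by at most $d$ failure edges, each with $c_e\ge1/d$.

**Visits.** Let $\Pi(m)$ be the largest product $\prod c_e$ along a simple path from $\emptyset$ to $m$, with $\Pi(\emptyset)=1$. By loop erasure, a trajectory that visits $m$ traverses in order the edges of some such path. Given the past, the probability of traversing $e$ later is $\lesssim c_e$. A union bound gives
$$q_{\rm cut}(m\text{ is visited})\lesssim\Pi(m).$$

Conversely, let $\mathcal E_m$ be the event that the mode:

- follows a maximizing path to $m$ before time $t_0/3$;
- stays at $m$ until time $2t_0/3$;
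- then follows, before time $t_0$, a path to $\mathbb M_D$ of the kind found above;
- does not change afterwards.

By Definition 2.3, $\mathcal E_m\subset\mathcal D$ and the process is not frozen before $t_0$. Give each prescribed edge its own time slot, of length $\asymp1$. Given the past, the probability that $e$ is the only spontaneous jump in its slot is $\gtrsim c_e$. The probability of no spontaneous jump in an interval is $\gtrsim1$. Thus $q_{\rm cut}(\mathcal E_m)\gtrsim\Pi(m)$. In particular $q_{\rm cut}(\mathcal D)\gtrsim1$.

**Weights.** In (1.1) the boundary terms vanish and the spontaneous terms telescope. On $\mathcal D$ the final mode lies in $\mathbb M_D$, where $1\le U_{\rm cut}\le2^d$. Hence $\pi_0/q_\theta\asymp\pi_0/q_{\rm cut}\asymp U_{\rm cut}(\emptyset)$ on $\mathcal D$. It follows that $P\asymp U_{\rm cut}(\emptyset)$ and
$$w_\theta\asymp1,\qquad dq_{\rm opt}/dq_{\rm cut}\asymp1\qquad\text{on }\mathcal D.$$
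So $F$ can be taken constant. Also $v(\theta)\ge q_\theta(\text{no spontaneous jump})\gtrsim1$.

**Growth.** For $e=(m,m')$, let $n_e$ be the number of traversals of $e$ and $A_e$ its compensator at time 1 under $q_{\rm cut}$. Set $a_e=\mathbb E_{\rm opt}A_e$. We have $A_e\lesssim c_e\mathbf 1_{m\text{ is visited}}$, and $A_e\gtrsim c_e$ on $\mathcal E_m$. Therefore
$$\mathbb E_{q_{\rm cut}}A_e\lesssim c_e\Pi(m)\lesssim a_e .$$
Since $\mathbb E_{q_{\rm cut}}(n_e-A_e)^2=\mathbb E_{q_{\rm cut}}A_e$ and $A_e\lesssim1$, we obtain
$$\mathbb E_{\rm opt}[n_e^2+A_e^2]\lesssim\mathbb E_{q_{\rm cut}}[n_e^2+A_e^2]\lesssim a_e .$$
Edges with $a_e=0$ can thus be discarded.

With $\theta_e=\theta(m')-\theta(m)$, formula (1.1) shows that $\ell_\theta=\sum_e(A_e\exp\theta_e-n_e\theta_e)$ up to a term independent of $\theta$. Let $\theta^*$ be any minimizer of $r$ on $\Theta$, and set
$$\Psi=\big(a_e^{-1/2}(A_e,\,-n_e)\big)_e,\qquad h(\theta)=\big(a_e^{1/2}(\exp\theta_e-\exp\theta^*_e,\ \theta_e-\theta_e^*)\big)_e .$$
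Then $\ell_\theta-\ell_{\theta^*}=\langle h(\theta),\Psi\rangle$ and $\mathbb E_{\rm opt}\|\Psi\|^2\lesssim1$. Since $\Theta$ is convex, the first-order term in the Taylor expansion of $r$ at $\theta^*$ is nonnegative. Hence
$$r(\theta)-r(\theta^*)\gtrsim\sum_ea_e(\theta_e-\theta_e^*)^2\gtrsim\|h(\theta)\|^2.\qquad∎$$

### A.3. Proof of Theorem 3.2

Constants depend only on $\alpha$ and $M$. We use Lindeberg's replacement method together with an anti-concentration bound, in the spirit of [2]. The increments are replaced by independent copies of the limiting weight rather than by Gaussian variables. The error of each replacement is then proportional to the current learning error.

**Step 1: the learning error.** The process
$$\Xi_n=\sum_{i\le n}\big(W_i\Psi(\mathcal Z_i)-\mathbb E_{\rm opt}\Psi\big)$$
is a martingale with $\mathbb E\|\Xi_n\|^2\le Mn$. Doob's inequality on dyadic blocks gives $\mathbb E\sup_{n\ge k}\|\Xi_n/n\|^2\lesssim1/k$. In particular $\Xi_n/n\to0$ almost surely. Let $\Gamma_j=\min(1,\|\Xi_{\tau_j}\|/\tau_j)$, with $\Gamma_j=1$ if $\tau_j=0$. Hypothesis 3.1 gives $\mathbb E\Gamma_j^2\lesssim1/k_j$.

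Write $h_j=h(\theta^{(j)})$. By (3.1), $\langle h_j,\sum_{i\le\tau_j}W_i\Psi(\mathcal Z_i)\rangle\le0$. Together with $\|\mathbb E_{\rm opt}\Psi\|\le\sqrt M$, this yields
$$\|h_j\|^\alpha/M\le r(\theta^{(j)})-r(\theta^*)=\langle h_j,\mathbb E_{\rm opt}\Psi\rangle\lesssim\|h_j\|\,\Gamma_j .$$
Thus $\|h_j\|\lesssim\Gamma_j^{1/(\alpha-1)}$ and $r(\theta^{(j)})-r(\theta^*)\lesssim\Gamma_j^{\alpha/(\alpha-1)}$. With Jensen's inequality, this proves both assertions on $r(\theta^{(j)})$, and also
$$\mathbb E\|h_j\|^2\lesssim\varepsilon_j^2.\tag{A.1}$$

**Step 2: the conditional laws.** Let $\sigma^2=v(\theta^*)$ and $\xi_j=(W_j-1)/\sigma$. Let $\mu_j$ be the law of $\xi_j$ given $\mathcal F_{j-1}$, and $\sigma_j^2$ its variance. Let $\mu$ be the corresponding law for $\theta^*$, which has variance 1. All these laws are centered and have eighth moments $\lesssim1$. For $f\in C^2(\mathbb R)$,
$$\Big|\int f\,d(\mu_j-\mu)\Big|\lesssim\|h_j\|\,\sup_u\frac{|f''(u)|}{(1+|u|)^6}.\tag{A.2}$$
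Indeed, with $f_1(w)=f((w-1)/\sigma)$,
$$\mathbb E_{q_\theta}f_1(w_\theta)=f_1(0)+\mathbb E_{\rm opt}\int_0^1f_1'(tw_\theta)\,dt .$$
We have $|w_\theta-w_{\theta^*}|\le F\|\Psi\|\|h(\theta)\|$. On $[0,F]$, $|f_1''|$ is at most a constant times $F^6$ times the supremum in (A.2). Since $\mathbb E_{\rm opt}[F^7\|\Psi\|]\le M$, (A.2) follows. In particular $|\sigma_j^2-1|\lesssim\|h_j\|$.

Write $\varepsilon=\bar\varepsilon_N$, so that $\varepsilon\ge N^{-1/2}$. We may assume that $\varepsilon$ is below a small constant, since otherwise the bound is trivial. Set $S_n=\sum_{j\le n}\xi_j$ and $Y_n=\sum_{j\le n}(\xi_j^2-1)$. Orthogonality of martingale increments and Minkowski's inequality give, for $n\le N$,
$$\|S_n\|_2\lesssim\sqrt N,\qquad\Big\|\sum_{j\le n}(\sigma_j^2-1)\Big\|_2+\|Y_n\|_2\lesssim N\varepsilon.\tag{A.3}$$

**Step 3: linearization.** Let $Q_N(x)=\mathbb P(S_N\le x\sqrt{N+Y_N})$. When $\widehat\sigma_N>0$ we have $T_N=S_N/(N+Y_N-S_N^2/N)^{1/2}$. The event $\widehat\sigma_N=0$ forces $Y_N\le-N/2$ or $S_N^2\ge N^2/2$. Hence
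$$\mathbb P(T_N\le x)=Q_N\big(x/\sqrt{1+x^2/N}\big)+O(\varepsilon^2).\tag{A.4}$$
This change of argument alters $\Phi$ by $O(1/N)$, uniformly in $x$. It therefore suffices to show that $|Q_N(x)-\Phi(x)|\lesssim\varepsilon$. By monotonicity we may assume $|x|\le\varepsilon^{-1/2}$. Set
$$a=\frac x{2\sqrt N},\qquad\chi(u)=u-a(u^2-1),\qquad\widetilde S_n=\sum_{j\le n}\chi(\xi_j)=S_n-aY_n ,$$
and note that $|a|\le\varepsilon^{1/2}$. For $0<\eta\le1/2$ let $y_\pm=\sqrt N(x\pm\eta|x|)$. Since $|\sqrt{1+u}-1-u/2|\le u^2$ for $u\ge-1$,
$$\mathbb P(\widetilde S_N\le y_-)-\mathbb P(Y_N^2>\eta N^2)\le Q_N(x)\le\mathbb P(\widetilde S_N\le y_+)+\mathbb P(Y_N^2>\eta N^2).\tag{A.5}$$

A star on $\xi_j,\widetilde S_n,Q_N,T_N$ denotes the same object for independent variables of law $\mu$. Both (A.4) and (A.5) hold for them too. The variable $\chi(\xi_1^*)$ is centered, with variance $1+O(|a|)$ and bounded third absolute moment. Its characteristic function $\psi$ therefore satisfies $|\psi(\omega)|\le e^{-\omega^2/4}$ for $|\omega|\le1/s_0$, where $s_0$ is a constant.

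**Step 4: smoothing and replacement.** We use band-limited majorants and minorants, a classical device of Beurling and Selberg. Let $K$ be the distribution function with density proportional to $(\sin(z/6)/z)^6$, and let
$$k(z)=\Big(\frac{\sin(z/4)}z\Big)^4+\Big(\frac{\sin((z-1)/4)}{z-1}\Big)^4\gtrsim(1+|z|)^{-4}.$$
For a large absolute constant $C_0$, the functions $g_\pm=K\pm C_0k$ satisfy $g_-\le\mathbf 1_{[0,\infty)}\le g_+$. For $g=g_\pm$, the transform $\widehat g(\omega)=\int e^{i\omega z}g'(z)\,dz$ is $C^2$, is supported in $[-1,1]$, and equals 1 at 0.

For $s>0$ let $G_n(z)=\mathbb E\,g((z-\widetilde S_n^*)/s)$, written $G_n^\pm$ when the sign matters. Fourier inversion of $k$ gives, with an absolute constant $C$,
$$0\le G_N^+-G_N^-\le Cs\int_{|\omega|\le1/s}|\psi(\omega)|^N\,d\omega.\tag{A.6}$$
For $y\in\{y_-,y_+\}$, telescoping gives
$$\mathbb E\,g\Big(\frac{y-\widetilde S_N}s\Big)-G_N(y)=\sum_{j=1}^N\Delta_j,\qquad\Delta_j=\mathbb E\int G_{N-j}\big(y-\widetilde S_{j-1}-\chi(u)\big)(\mu_j-\mu)(du).\tag{A.7}$$

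**Lemma A.1.** *Let $c_1\in(0,1)$. Suppose that $c_1\le s/(\varepsilon\sqrt N)\le1/c_1$ and that $|\psi(\omega)|\le e^{-c_1\omega^2}$ for $|\omega|\le1/s$. Then, with constants that also depend on $c_1$,*
$$|\Delta_j|\lesssim\varepsilon_j\,N^{-1/12}(N-j+1)^{-11/12},\qquad\sum_{j\le N}|\Delta_j|\lesssim\varepsilon.$$

*Proof.* For $n\ge0$ let $b^2=n+1+s^2$ and $\Omega(\omega)=\widehat g(s\omega)\psi(\omega)^n$. For $l=1,2$,
$$G_n^{(l)}(z)=\frac1{2\pi}\int(-i\omega)^{l-1}e^{-i\omega z}\,\Omega(\omega)\,d\omega.\tag{A.8}$$
We have $|\psi'(\omega)|\lesssim|\omega|$ and $|\psi''|\lesssim1$. On the support of $\Omega$ we also have $(1+s^2)\omega^2\lesssim1$. Therefore, for $p=0,1,2$,
$$|\Omega^{(p)}(\omega)|\lesssim b^p(1+b|\omega|)^pe^{-c_1b^2\omega^2}.$$
Bounding (A.8) directly, and again after two integrations by parts, gives
$$|G_n^{(l)}(z)|\lesssim b^{-l}(1+|z|/b)^{-2}.\tag{A.9}$$

Now take $n=N-j$. The function $f(u)=G_n(z-\chi(u))$ satisfies
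$$f''(u)=(1-2au)^2\,G_n''(z-\chi(u))+2a\,G_n'(z-\chi(u)).\tag{A.10}$$
Since $b\ge1$, we have $1+|z|/b\le(1+|z-\chi(u)|/b)(1+|\chi(u)|)$. Thus
$$|f''(u)|\lesssim(1+|u|)^6\,(b^{-2}+|a|b^{-1})\,(1+|z|/b)^{-2}.$$
By (A.1), (A.2) and the Cauchy–Schwarz inequality,
$$|\Delta_j|\lesssim\varepsilon_j\,(b^{-2}+|a|b^{-1})\,I,\qquad I^2=\mathbb E\big(1+|y-\widetilde S_{j-1}|/b\big)^{-4}.$$
Let $\delta=b/\sqrt N$, so that $\varepsilon\lesssim\delta\lesssim1$. We bound $I$ in two ways.

First, $\|\widetilde S_{j-1}\|_2\lesssim\sqrt N$ by (A.3), and $|y|\ge|x|\sqrt N/2$. For $|x|\ge1$,
$$I^2\le\mathbb P(|\widetilde S_{j-1}|>|y|/2)+(2b/|y|)^4\lesssim x^{-2}.$$
Hence $|a|I\lesssim N^{-1/2}$ in all cases.

Second, we claim that $I^2\lesssim\delta^{1/3}$. This is trivial if $j-1<N/2$, since then $\delta^2\ge1/2$. Otherwise put $m=j-1$, so that $\|S_m\|_2^2\asymp N$ by (A.3). The Heyde–Brown inequality [9] for martingales states that
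$$\sup_z\big|\mathbb P(S_m\le z\|S_m\|_2)-\Phi(z)\big|^5\le C\,\|S_m\|_2^{-4}\Big(\sum_{i\le m}\mathbb E\xi_i^4+\mathrm{Var}\sum_{i\le m}\sigma_i^2\Big).$$
The right side is $\lesssim\varepsilon^2$. Moreover $\mathbb P(|aY_m|>\varepsilon^{1/3}\sqrt N)\lesssim x^2\varepsilon^{4/3}\le\varepsilon^{1/3}$. These two estimates give
$$\mathbb P\big(|y-\widetilde S_m|\le\sqrt{\delta N}\big)\lesssim\delta^{1/2}+\varepsilon^{1/3}.$$
Hence $I^2\lesssim\delta^{1/2}+\varepsilon^{1/3}+\delta^2\lesssim\delta^{1/3}$, as claimed.

Together, the two bounds give $|\Delta_j|\lesssim\varepsilon_jb^{-2}(\delta^{1/6}+\delta)\lesssim\varepsilon_jN^{-1/12}b^{-11/6}$, which is the first assertion. The weights $N^{-1/12}(N-j+1)^{-11/12}$ increase with $j$ and have sum at most 12, while $\varepsilon_j$ is nonincreasing. Chebyshev's sum inequality gives the second assertion. ∎

**Step 5: conclusion.** Take $s=s_0\varepsilon\sqrt N\ge s_0$ and $\eta=\varepsilon$. Then (A.6), (A.7) and Lemma A.1 give
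$$\mathbb P(\widetilde S_N\le y_\pm)=\mathbb P(\widetilde S_N^*\le y_\pm)+O(\varepsilon).$$
By the classical Berry–Esseen theorem, the probability on the right equals $\Phi(x(1+\eta'))+O(N^{-1/2})$ for some small $\eta'$ with $|\eta'|\lesssim\varepsilon+|x|/\sqrt N$. The Gaussian decay of $\varphi$ shows that this is $\Phi(x)+O(\varepsilon)$. Finally $\mathbb P(Y_N^2>\varepsilon N^2)\lesssim\varepsilon$ by (A.3). Inserting these estimates in (A.5) proves the theorem. ∎

### A.4. Proof of Theorem 3.4

Constants may depend on the system, the family and the allocation. We keep the notation of A.3, now with $\varepsilon_j\asymp j^{-1/2}$.

For independent, identically distributed nonlattice observations with a finite third moment and skewness $\kappa$, Bloznelis and Putter [1] proved that, uniformly in $x$,
$$\mathbb P(T_N^*\le x)=\Phi(x)+\frac{\kappa(2x^2+1)\varphi(x)}{6\sqrt N}+o(N^{-1/2}).$$
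By (A.4), it suffices to show that for every convergent sequence $x_N\to x$,
$$\sqrt N\,\big(Q_N(x_N)-Q_N^*(x_N)\big)\to-\gamma\varphi(x)/2.\tag{A.11}$$
We use $x_N$ in the definitions of $a$ and $y_\pm$.

**Step 1: choice of $\eta$ and $s$.** In A.1, $F$ and $\|\Psi\|$ have all moments and $\|h(\theta)\|\asymp|\theta-\theta^*|$. Burkholder's inequality gives $\mathbb E\|\Xi_n\|^4\lesssim n^2$. Repeating Steps 1 and 2 of A.3 with fourth moments gives
$$\mathbb E\|h_j\|^4\lesssim j^{-2},\qquad\mathbb EY_N^4\lesssim N^2 .$$
With $\eta=N^{-2/3}$, the error terms in (A.5) are therefore $O(N^{-2/3})$.

Fix $s>0$. As $N\to\infty$, $\psi$ converges locally uniformly to the characteristic function of the nonlattice law $\mu$. For large $N$, $|\psi|$ is thus bounded away from 1 on $1/s_0\le|\omega|\le1/s$. Lemma A.1 then applies, with $c_1$ depending on $s$.

**Step 2: the leading part of $\Delta_j$.** Fix $t\in(0,1)$ and let $j=\lceil Nt\rceil$. Set
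$$\Phi_t(z)=\Phi\big(z/\sqrt{1-t}\big),\qquad L=\Phi_t''+x\,\Phi_t'.$$
By (A.8), the central limit theorem and dominated convergence, $N^{l/2}G_{N-j}^{(l)}(\sqrt Nz)\to\Phi_t^{(l)}(z)$ uniformly in $z$, for $l=1,2$. The limits are bounded and Lipschitz. By (A.10), the function $f(u)=G_{N-j}(\sqrt Nz-\chi(u))$ therefore satisfies
$$\sup_{z,u}\frac{|Nf''(u)-L(z)|}{(1+|u|)^6}\to0 .$$
Apply (A.2) to $Nf(u)-L(z)u^2/2$. Since $\sqrt N\,\mathbb E\|h_j\|$ is bounded,
$$N^{3/2}\Delta_j=\frac12\,\mathbb E\Big[\sqrt N(\sigma_j^2-1)\,L\Big(\frac{y-\widetilde S_{j-1}}{\sqrt N}\Big)\Big]+o(1).\tag{A.12}$$

**Step 3: the joint limit.** Let $\Xi_n'=\sum_{i\le n}W_i\nabla\ell_{\theta^*}(\mathcal Z_i)$. This is a martingale because $\nabla r(\theta^*)=0$. With probability tending to one, $\theta^{(j)}$ is interior and is a critical point of the objective in (3.1).

By the martingale strong law, $n^{-1}\sum_{i\le n}W_i\nabla^2\ell_{\theta^*}(\mathcal Z_i)\to H$ almost surely. The averages of $W_i(1+n_{\mathcal Z_i})$, which control the third derivatives, converge as well. Taylor's formula gives
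$$\theta^{(j)}-\theta^*=-H^{-1}\,\Xi'_{\tau_j}/\tau_j+o_{\mathbb P}(N^{-1/2}).$$

The increments of $(S_n,\Xi_n')$ have bounded fourth moments, and their conditional covariances converge in $L^1$ to their values at $\theta^*$. By the martingale functional central limit theorem, $N^{-1/2}(S_{\lfloor N\cdot\rfloor},\Xi'_{\lfloor N\cdot\rfloor})$ converges to a Brownian motion $(B,B')$. Here $B$ is standard and
$$\mathrm{Cov}(B_1,B_1')=\sigma^{-1}\,\mathbb E_{\rm opt}\big[(w_{\theta^*}-1)\nabla\ell_{\theta^*}\big]=\sigma^{-1}\nabla v(\theta^*).$$

By the assumptions on the allocation, every subsequence has a further subsequence along which $\tau_j/N$ converges in probability to a constant $t'\in(0,t]$. Recall that $\sigma_j^2=v(\theta^{(j)})/\sigma^2$ and that $aY_{j-1}=O_{\mathbb P}(1)$. Along this subsequence,
$$\Big(\frac{\widetilde S_{j-1}}{\sqrt N},\ \sqrt N(\sigma_j^2-1)\Big)\Rightarrow(B_t,\zeta),\qquad\zeta=-\frac{\nabla v(\theta^*)^\top H^{-1}B'_{t'}}{\sigma^2\,t'} .$$
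We have $\mathrm{Cov}(B_t,\zeta)=-\gamma$, whatever the value of $t'$.

The variable inside the expectation in (A.12) is bounded in $L^2$, so its expectation converges. Since $\mathbb E\,\Phi_t(z-B_t)=\Phi(z)$ for all $z$, Gaussian integration by parts gives
$$\mathbb E[\zeta L(x-B_t)]=\gamma\,\mathbb EL'(x-B_t)=\gamma\big(\Phi'''(x)+x\Phi''(x)\big)=-\gamma\varphi(x).$$
The limit does not depend on the subsequence. Hence $N^{3/2}\Delta_{\lceil Nt\rceil}\to-\gamma\varphi(x)/2$ for every $t\in(0,1)$.

**Step 4: conclusion.** Lemma A.1 gives $N^{3/2}|\Delta_{\lceil Nt\rceil}|\lesssim t^{-1/2}(1-t)^{-11/12}$, which is integrable on $(0,1)$. By dominated convergence,
$$\sqrt N\sum_{j\le N}\Delta_j\to-\gamma\varphi(x)/2$$
for each choice of $g_\pm$ and $y_\pm$. By (A.5) and (A.7), both $Q_N(x_N)+\gamma\varphi(x)/(2\sqrt N)$ and $Q_N^*(x_N)$ lie between $G_N^-(y_-)$ and $G_N^+(y_+)$, up to $o(N^{-1/2})$.

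It remains to bound the distance between these two endpoints. By (A.9), replacing $y_-$ by $y_+$ costs $O(N^{-2/3})$. In (A.6), the range $|\omega|\le1/s_0$ contributes at most $Cs/\sqrt N$ with $C$ independent of $s$, and the remaining range contributes an exponentially small amount. Thus
$$\limsup_{N\to\infty}\Big|\sqrt N\big(Q_N(x_N)-Q_N^*(x_N)\big)+\frac{\gamma\varphi(x)}2\Big|\le Cs .$$
Letting $s\to0$ proves (A.11) and the theorem. ∎
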